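# The Price of Convexity in Personalized Federated Training with Anonymous Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning trains a meta model that each device adapts to its own data. The optimality guarantees of debiased methods such as PFLDyn assume that the loss after adaptation is convex in the meta model. We ask whether any adaptation rule can meet this assumption when devices privately permute their class labels. The data are separable by one linear classifier, and convexity is required for every support set and query.

Without a margin, a convex rule that fits every such classifier in $d\ge2$ dimensions needs exactly $d(d+1)/2-1$ parameters for two classes. For three or more classes and $d\ge3$, no such rule exists. With margin $\gamma$, fix the number of classes (at least three) and the support size. For smooth convex rules of any size, reaching a fixed loss below one bit then requires $LD=\exp(\Theta(\log^2(1/\gamma)))$ in the worst case over dimension and data. Here $L$ is the smoothness constant and $D$ is the squared distance from the initial model. With public labels, $O(\gamma^{-2})$ suffices. The lower bound holds for i.i.d. data. It also bounds the number of rounds of PFLDyn, given exact local solves, a penalty of at least $L$, and bounded initial loss. Our bounds concern the training objective rather than accuracy.

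## 1. Introduction

Acar et al. (2021b) personalize federated learning by minimizing $F=\frac1m\sum_i f_i\circ T_i$. Here $f_i$ is the loss of device $i$, and $T_i$ adapts the meta model to that device, for instance by MAML (Finn et al., 2017) or by prototypes (Snell et al., 2017). If every $f_i\circ T_i$ is convex and $L$ smooth, their method PFLDyn has optimality gap $O(\sqrt{m/P}\,(LD+G/L)/T)$ after $T$ rounds with $P$ active devices. In this bound, $D$ is the squared distance to the optimum and $G$ measures heterogeneity. Without convexity they guarantee only stationarity.

**Anonymous labels.** One of their scenarios is Anonymous Label Induced Diversity (ALID). Each device holds 3, 5 or 7 classes and renames them by its own permutation. Personalization is necessary here, since no single classifier can serve all devices.

**How far do the convex guarantees reach?** The adaptation $T_i$ is a design choice. One could therefore hope to bring ALID under the convex guarantee by choosing a better $T_i$, perhaps with a larger meta model. We test this in the most favorable case: the data are noise-free, and logistic regression would solve the problem if labels were public. The hope is justified for two classes and fails from three classes on.

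**Contributions.** We allow every adaptation rule and parametrization whose loss is convex for each support set and query.

- Without a margin, we find the exact model size needed for two classes. For three or more classes and $d\ge3$, no size suffices (Theorem 1).
- With margin $\gamma$ and fixed class and support counts, we determine the worst-case value of $LD$ up to the constant in the exponent (Theorem 2). The lower bound uses i.i.d. data and gives a superpolynomial round bound for PFLDyn with exact local solves (Corollary 1).
- For data that need not be i.i.d., we bound the model size at inverse-polynomial margin. It is $d^{\Theta(\log d)}$ for a fixed number $C\ge3$ of classes, and $2^{\Omega(C)}$ when $d$ is polynomial in $C$ (Theorem 3).

**Related Work.** The dynamic regularizer of PFLDyn comes from FedDyn (Acar et al., 2021a). Later analyses improve its strongly convex rate (Condat & Richtárik, 2024) or require strong convexity only of the average (Dai & Yan, 2026). Both keep convex device objectives, which is the hypothesis we examine.

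The closest work is Saunshi et al. (2020). For regression tasks that differ by a sign, they show that learning an initialization of a convex linear model leaves $\Omega(d)$ samples necessary per task. Arnold et al. (2021) observe a related failure of MAML for logistic regression. These results fix the model class and the form of adaptation. They do not exclude convex lifts, such as learning a matrix (Argyriou et al., 2008), and such a lift does handle two anonymous classes. Our bounds cover all lifts. We know of no earlier bound of this kind for anonymous labels.

Our tools come from the study of intersections of halfspaces, begun by Minsky & Papert (1969). Lemma 5 plays the role of the rational approximation bounds of Sherstov (2013). Lemma 6 adapts the pattern matrix method (Sherstov, 2011). The upper bound follows Newman (1964), Beigel et al. (1995) and Klivans & Servedio (2008). Lemma 2 uses a category argument going back to Blumberg (1922). Theorem 3 is a reduction to Bun et al. (2021) and Razborov & Sherstov (2010). The new point is that hiding the label names alone brings these obstructions into a linear problem.

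## 2. Problem Setting

**Data.** A shared classifier is $W=(W_1,\dots,W_C)$ with $W_c\in\mathbb R^d$. A point $x$ has class $c$ if $\langle W_c,x\rangle>\langle W_{c'},x\rangle$ for all $c'\ne c$. We have *margin* $\gamma$ if all $W_c$ and all points have norm at most 1 and these gaps are at least $\gamma$.

An *episode* $(S,x,y)$ consists of a support set $S=(S_1,\dots,S_C)$ with $k$ points per label, a query $x$, and its label $y$. It is *valid* for $W$ if, for some permutation $\pi$, all points of $S_j$ have class $\pi(j)$ and $x$ has class $\pi(y)$. Labels are *public* if $\pi$ is always the identity.

A *federation* is a finitely supported distribution over episodes that are valid for one $W$. An *i.i.d. federation* is given by finitely supported class distributions $\mu_1,\dots,\mu_C$ shared by all devices. A device with permutation $\pi$ draws the points of $S_j$ from $\mu_{\pi(j)}$, a uniform $y$, and $x$ from $\mu_{\pi(y)}$, with all points independent given $y$. Every permutation is used by the same number of devices.

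**Rules.** A *rule with $n$ parameters* assigns a finite loss $\ell(w;S,x,y)\ge0$ to each meta model $w\in\mathbb R^n$ and each episode. This is the loss on $(x,y)$ after adapting $w$ to $S$. We require only that

$$\ell(w;S,x,y)+\ell(w;S,x,y')\ge2\qquad\text{for }y\ne y'.\tag{1}$$

Cross-entropy in bits satisfies (1). So does the hinge loss $\max_{y'\ne y}(1+z_{y'}-z_y)_+$ for any logits $z$. A loss below 1 certifies that $y$ is the label of smallest loss, and 1 is the cost of a coin flip between two labels. The objective $F(w)$ is the mean loss over the federation.

A rule is *convex*, or *$L$ smooth*, if its loss has this property in $w$ for every episode. This is needed if the hypotheses on $f_i\circ T_i$ are to hold whatever data a device has, since a device may hold a single episode.

### 2.1. Analysis of Convex Rules

Call a rule *complete* if, for every $W$, some $w$ has loss below 1 on all episodes valid for $W$.

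With public labels, the hinge loss of a linear model is convex and complete with $Cd$ parameters. With anonymous labels, $Cd$ parameters suffice for a nonconvex rule. To see this, embed $x$ as the vector with entries $\prod_{c'\ne c}\langle W_c-W_{c'},x\rangle_+$, and apply the hinge loss to its inner products with the class prototypes. Only the correct label has a nonzero logit.

**Theorem 1.** *Let labels be anonymous and $k\ge1$.*

*(a) If $C=2$ and $d\ge2$, the least number of parameters of a complete convex rule is $d(d+1)/2-1$.*

*(b) If $C\ge3$ and $d\ge3$, there is no complete convex rule.*

No regularity in the data is assumed. The proof uses points arbitrarily close to class boundaries, so we next impose a margin.

**Theorem 2.** *Fix $C\ge3$, $k\ge1$ and $\epsilon\in(0,1/2)$. There are constants $c_1,c_2>0$ such that the following hold for all small enough $\gamma$. Let $\Lambda=\exp(c_1\log^2(1/\gamma))$.*

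*(a) There is a dimension $d=O(1/\gamma)$ in which, for every convex $L$ smooth rule of any size and every initial model $w^1$, some i.i.d. federation with margin $\gamma$ satisfies*

$$F(w)\ge1-\epsilon\qquad\text{whenever }L\|w-w^1\|^2\le\Lambda.$$

*(b) For every $d$, there is a convex $L$ smooth rule with $(Cd)^{O(\log(1/\gamma))}$ parameters and the following property. For every $W$, some $w$ with $L\|w\|^2\le\exp(c_2\log^2(1/\gamma))$ has loss at most $\epsilon$ on all valid episodes with margin $\gamma$.*

For comparison, logistic regression reaches loss $\epsilon$ with $L\|w\|^2=O(\gamma^{-2})$ when labels are public. For two anonymous classes, the matrix rule of Appendix A.2, with its trace left free, needs only $O(\gamma^{-4})$.

The hard federation is easy without convexity. Its classifier can be read from the second moments of the unlabeled features (Appendix A.3).

**Corollary 1.** *In Theorem 2(a), suppose all losses at $w^1$ are at most $\ell_0$. Run PFLDyn with exact local solves, zero initial gradient states, any penalty $\alpha\ge L$ and any $P$. Let $M^T$ be any fixed weighted average of the active-device averages $m^1,\dots,m^T$. Then $E[F(M^T)]\le1-2\epsilon$ requires $T\ge\epsilon\Lambda/(2\ell_0)$.*

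This covers full participation, and the penalties and outputs of both convex theorems of Acar et al. (2021b). Finally, we bound the size of the transmitted model, with no assumption on smoothness or norm.

**Theorem 3.** *Let $k\ge1$. In each of the following cases, every convex rule with $n$ parameters has a federation, not necessarily i.i.d., on which $F(w)\ge1$ for all $w$.*

*(a) $C\ge3$ is fixed, $d$ is large, and $n\le d^{c\log d}$. The margin is $d^{-O(1)}$.*

*(b) $C$ is large, $d$ is a suitable value in $O(C^5)$, and $n\le2^{cC}$. The margin is $C^{-O(1)}$.*

*Here $c>0$ is a constant, which is absolute in (b).*

By Theorem 2(b), part (a) is tight up to the constant in the exponent.

## 3. Conclusion

For linearly separable data with anonymous labels, convexity has a polynomial price with two classes and a superpolynomial worst-case price with three. No redesign of the adaptation step avoids this.

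Our bounds do not limit nonconvex training, and a large loss need not imply low accuracy. We have not found the exact dependence on $C$. We also leave open whether the model size must grow as $\gamma\to0$ in fixed dimension, which Theorem 1(b) does not imply.

## A. Appendix

### A.1. Assumptions & Notations

When $(S,x)$ is clear, we write $\ell_y(w)$ for $\ell(w;S,x,y)$. In the lower bounds of Theorems 1 and 3, $S_j$ consists of $k$ copies of one point $s_j$. In the upper bounds, $s_j$ is the first point of $S_j$.

In the lower bounds of Theorems 2 and 3, we replace $\ell$ by its average over the $C!$ simultaneous relabelings of $S$ and $y$. This preserves (1), convexity and smoothness. It amounts to giving each episode a uniformly random relabeling. On an i.i.d. federation it leaves $F$ unchanged and gives

$$F(w)=E[\ell\mid y=1]=E[\ell\mid y=2].\tag{2}$$

**Lemma 1.** *(Separation) For a convex rule and any $(S,x)$, some affine function $a$ is negative on $\{\ell_1<1\}$ and positive on $\{\ell_2<1\}$.*

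*Proof.* The two sets are open and convex, and they are disjoint by (1). If both are nonempty, a hyperplane separates them, strictly because they are open. Otherwise take a constant. □

### A.2. Analysis Without a Margin

Theorem 1 rests on the following lemma.

**Lemma 2.** *(Triangular bound) Suppose classifiers $W^1,\dots,W^N$ and pairs $(S^j,x^j)$, $1\le j\le N$, satisfy the following.*

*(i) $(S^j,x^j,1)$ is valid for $W^j$.*

*(ii) For $i<j$ and each $y\in\{1,2\}$, there are matrices $B$ arbitrarily close to the identity such that $(BS^j,Bx^j,y)$ is valid for $W^i$.*

*Then every complete convex rule has $n\ge N-1$.*

**Two classes, lower bound.** Take $W=(u,-u)$ with $u\neq0$, and support points $(s,-s)$. The valid label is 1 if $\langle u,s\rangle\langle u,x\rangle>0$, and 2 if this product is negative. If $s$ and $x$ are linearly independent, matrices near the identity move $(s,x)$ to any nearby pair. Hence (ii) holds whenever the product is zero.

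For $j=1,\dots,d$ in turn, list the triples $(u,s,x)$ given by

$$(e_j,\ e_j,\ e_1+\dots+e_d),\qquad\text{then}\qquad(e_j+e_l,\ e_j,\ e_l)\quad\text{for }l=1,\dots,j-1.$$

Each pair $(s,x)$ has product 1 with its own $u$ and product 0 with every earlier $u$. Lemma 2 gives $n\ge d(d+1)/2-1$.

**Two classes, upper bound.** Let the meta model be a symmetric matrix $M$ of trace 1. These matrices form an affine space of dimension $d(d+1)/2-1$. Use the logistic loss in bits, with logit $x^\top M(s_1-s_2)$ for label 1.

Put $u=W_1-W_2$ and $M=uu^\top/\|u\|^2$. (If $u=0$, no episode is valid.) In a valid episode, $\langle u,s_1-s_2\rangle$ has the sign of $\langle u,s_1\rangle$. So the logit has the correct sign and the loss is below 1.

**Three or more classes.** Fix any $N$, and write $(p,q)$ for the point $(p,q,1,0,\dots,0)$. Let $W^i$ give classes 1, 2, 3 the scores

$$0,\qquad-q,\qquad p+i(1-q).$$

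For $1\le h\le C-3$, let it give class $3+h$ the score $-h(p+2N)-h^2$. These extra scores are at most $-1$ when $p\ge-2N$. With $\theta=j-\frac12$, define the $j$th pair as follows.

| Point | Position | Scores of classes 1, 2, 3 | Class if $i<j$ | Class if $i=j$ |
|---|---|---|---|---|
| $s_1$ | $(-\theta/2,\ 1/2)$ | $0,\ -1/2,\ (i-\theta)/2$ | 1 | 3 |
| $s_2$ | $(-2N,\ -1)$ | $0,\ 1,\ 2i-2N$ | 2 | 2 |
| $s_3$ | $(\theta,\ 2)$ | $0,\ -2,\ \theta-i$ | 3 | 1 |
| $x$ | $(-\theta,\ 0)$ | $0,\ 0,\ i-\theta$ | tie of 1 and 2 | 3 |

Also let $s_{3+h}=(-2N-2h,\,1)$. At this point the first three scores are at most 0, and class $3+h'$ has score $2hh'-h'^2$. So its class is $3+h$.

For $i=j$, the query has the class of $s_1$, which gives (i). For $i<j$, a small change of the query's coordinate $q$ puts it in class 1 or in class 2. A matrix near the identity makes this change and keeps the support classes, which gives (ii). Hence $n\ge N-1$ for every $N$, and no complete convex rule exists. □

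**Proof of Lemma 2.** For $A\in GL_d$, let $\phi_i(A)$ be a meta model with loss below 1 on all episodes valid for the classifier with scores $\langle W^i_c,Ax\rangle$. The maps $\phi_i$ may be arbitrary.

Call $A$ *regular* if, for every $i$ and every open $U\ni\phi_i(A)$, the set $\phi_i^{-1}(U)$ is dense in a neighborhood of $A$. For any set $Z$, the set $Z\setminus\operatorname{int}\overline Z$ is nowhere dense. Apply this to $Z=\phi_i^{-1}(U)$, with $U$ ranging over a countable base of $\mathbb R^n$. It shows that the irregular matrices form a meager set. By the Baire category theorem, we can fix a regular $A$.

Let $a_j$ be given by Lemma 1 for $(A^{-1}S^j,A^{-1}x^j)$. By (i), $a_j(\phi_j(A))<0$.

Now let $i<j$, and suppose $a_j(\phi_i(A))>0$. By regularity, $a_j(\phi_i(A'))>0$ for a dense set of $A'$ in an open neighborhood $O$ of $A$. Consider the matrices $A'\in O$ for which $(A'A^{-1}S^j,A'A^{-1}x^j,1)$ is valid for $W^i$. They form an open set, which is nonempty by (ii). On this set $a_j(\phi_i(A'))<0$, a contradiction. Label 2 excludes $a_j(\phi_i(A))<0$ in the same way.

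The matrix $(a_j(\phi_i(A)))_{i,j}$ is therefore triangular with nonzero diagonal. Its rank is at most $n+1$, because each $a_j$ is affine. □

### A.3. Lower Bound With a Margin

We prove Theorem 2(a). The plan is to show that, after averaging, a convex rule is bounded below by a multi-affine function of a few latent variables. We then show that such a function cannot match labels. We state the lemmas first and prove them at the end.

**Lemma 3.** *(Affine minorants) Take a convex $L$ smooth rule and $D>0$. Write $\tilde w=((w-w^1)/\sqrt D,\,1)$. For every $(S,x)$, there is a vector $\psi(S,x)$ of norm at most $3+6LD$ such that*

$$\ell_1(w)\ge1+\langle\psi,\tilde w\rangle,\qquad\ell_2(w)\ge1-\langle\psi,\tilde w\rangle\qquad\text{whenever }\|w-w^1\|^2\le D.$$

A *profile* is a vector $\tau\in([-1,1]\setminus\{0\})^{C-1}$. Its class is the index of its first positive coordinate, or $C$ if there is none. A *configuration* $\omega$ assigns a profile to each of the $J=Ck+1$ points of an episode. Validity is defined as for episodes. Put $\varsigma(\omega)=1$ if $\omega$ is valid with label 1, and $\varsigma(\omega)=-1$ if it is valid with label 2.

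Let $\mathcal Q$ be the space of polynomials in the coordinates of $\omega$ that have degree at most one in each coordinate. Let $|Q|$ be the sum of the absolute values of the coefficients of $Q$.

**Lemma 4.** *(Test configurations) For $C\ge3$, there are a constant $\kappa$ and a finite set $\Omega$ of valid configurations with label 1 or 2 such that*

$$|Q|\le\kappa\max_{\omega\in\Omega}\varsigma(\omega)Q(\omega)\qquad\text{for all }Q\in\mathcal Q.$$

**Lemma 5.** *(Affine moments) For every $\eta\in(0,1)$, there is an odd integer $b\ge5$ with the following property. For all $r\ge1$ and all scalars $\tau$ with $\eta\le|\tau|\le1$, there is a distribution $\nu_\tau$ on $\{\operatorname{sign}(\tau)b^i:0\le i\le r\}$ whose $j$th moment, for $j\le r$, is $b^{j^2/2}$ for even $j$ and $\tau b^{j^2/2}$ for odd $j$.*

**Constants.** Set

$$\delta=\frac{\epsilon}{4J},\qquad p_0=\frac1{C\cdot C!}\Big(\frac{\delta}{J|\Omega|}\Big)^J.$$

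Choose $\eta\in(0,1)$ at most $\epsilon p_0/(4\kappa)$, and at most the absolute value of every coordinate occurring in $\Omega$. Take $b$ from Lemma 5. These constants depend only on $C,k,\epsilon$. For a large integer $r$, put

$$N=b^r,\qquad H=(C-1)2^JN^2,\qquad d=(C-1)NH.$$

**The classifier.** Split the coordinates into $C-1$ blocks, each made of $N$ groups of size $H$. A *selector* $V$ picks one coordinate in every group. For $X\in\{\pm1\}^d$, let $t_l$ be the sum of the selected coordinates in block $l$. This is an odd integer in $[-N,N]$.

Give class $l<C$ the score $(2N)^{1-l}t_l$, and give class $C$ the score 0. The class of $X$ is then the first $l$ with $t_l>0$, or $C$ if there is none. All gaps are at least $\frac12(2N)^{2-C}$. We divide the points by $\sqrt d$ and the weights by $\sqrt N$, which gives a margin of order $N^{-C}$.

**The class distributions.** The *main profile* of class $c$ has $\eta$ in coordinate $c$ (if $c<C$) and $-\eta$ elsewhere. To sample from $\mu_c$, proceed as follows.

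1. With probability $1-\delta$, let $\tau$ be the main profile of class $c$. Otherwise draw $\tau$ uniformly from the profiles of class $c$ that occur in $\Omega$.
2. Draw $t_l\sim\nu_{\tau_l}$ independently for each block.
3. In each block, draw the selected signs uniformly subject to having sum $t_l$. Draw all unselected signs independently and uniformly.

Since $t_l$ has the sign of $\tau_l$, the point has class $c$. Each episode of the resulting i.i.d. federation has a latent configuration. Every $\omega\in\Omega$ occurs with probability at least $p_0$.

**Lemma 6.** *(Multi-affine approximation) Let $\psi$ be any vector-valued function of the $J$ points, with $\|\psi\|\le\Gamma$. There are a selector $V$ and a vector $\mathbf Q$ of polynomials in $\mathcal Q$ such that*

$$\big\|E[\psi\mid\omega]-\mathbf Q(\omega)\big\|\le\Gamma N^{-r/2}$$

*for every configuration $\omega$ whose coordinates have absolute value in $[\eta,1]$.*

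**Proof of Theorem 2(a).** Let $D=N^{r/4}/L$. Take $\psi$ from Lemma 3, and then $V$ and $\mathbf Q$ from Lemma 6. For large $r$,

$$\sqrt2\,(3+6LD)\,N^{-r/2}\le\epsilon/4.$$

Fix $w$ with $\|w-w^1\|^2\le D$, so that $\|\tilde w\|\le\sqrt2$. Put $Q=\langle\mathbf Q,\tilde w\rangle\in\mathcal Q$. Every latent configuration with label 1 or 2 satisfies

$$E[\ell\mid\omega]\ge1+\varsigma(\omega)Q(\omega)-\epsilon/4.\tag{3}$$

We may assume $F(w)\le1$. Losses are nonnegative, so $E[\ell\mid\omega]\le1/p_0$ for each $\omega\in\Omega$. By (3), $\varsigma(\omega)Q(\omega)\le1/p_0$ on $\Omega$. Lemma 4 then gives $|Q|\le\kappa/p_0$.

If $\omega$ consists of main profiles, all its coordinates are $\pm\eta$. Hence

$$|Q(\omega)-Q(0)|\le\eta|Q|\le\epsilon/4.$$

Whatever the label, all $J$ points take the first branch of step 1 with probability $(1-\delta)^J\ge1-\epsilon/4$. By (2) and (3),

$$F(w)\ge(1-\delta)^J\big(1\pm Q(0)-\epsilon/2\big)$$

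for both choices of sign. Averaging the two bounds gives $F(w)\ge1-\epsilon$.

Given $\gamma$, take the largest $r$ for which the margin is at least $\gamma$. Then $N=\Theta(\gamma^{-1/C})$ and $d=O(N^3)=O(1/\gamma)$. Moreover,

$$LD=\exp\Big(\frac{\log^2N}{4\log b}\Big)\ge\Lambda$$

for a suitable $c_1$. □

**The instance is easy without convexity.** Two selected coordinates in one block have $E[X_aX_{a'}]=(b^2-N)/(N(N-1))$, which is nonzero for $r\ge3$. An off-diagonal second moment involving an unselected coordinate is zero. So the second moments determine $V$, and hence $W$.

It remains to prove the four lemmas.

**Proof of Lemma 3.** Let $R=\sqrt D$, and let $\mathcal B$ be the ball of radius $R$ around $w^1$. We look for an affine $a$ with $\ell_1\ge1+a$ and $\ell_2\ge1-a$ on $\mathcal B$. If $\ell_1\ge2$ on $\mathcal B$, take $a=1$. If $\ell_2\ge2$ on $\mathcal B$, take $a=-1$.

Otherwise, there are $w',w''\in\mathcal B$ with $\ell_1(w')<2$ and $\ell_2(w'')<2$. A nonnegative $L$ smooth function satisfies $\|\nabla\ell_1\|^2\le2L\ell_1$. So on $\mathcal B$,

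$$R\|\nabla\ell_1\|\le R(2\sqrt L+2LR)\le1+3LD.$$

Let $w^\circ$ minimize $\ell_1+\ell_2$ over $\mathcal B$, and set

$$a(w)=\ell_1(w^\circ)-1+\langle\nabla\ell_1(w^\circ),w-w^\circ\rangle.$$

Convexity gives $\ell_1\ge1+a$. For $w\in\mathcal B$,

$$\ell_2(w)\ge\ell_2(w^\circ)+\langle\nabla\ell_2(w^\circ),w-w^\circ\rangle\ge2-\ell_1(w^\circ)-\langle\nabla\ell_1(w^\circ),w-w^\circ\rangle=1-a(w),$$

where we use convexity, (1), and the optimality of $w^\circ$. It follows that $a(w')<1$ and $a(w'')>-1$, so $|a(w^1)|\le2+3LD$. Take $\psi=(R\nabla a,\ a(w^1))$. □

**Proof of Lemma 4.** Suppose $\varsigma Q\le0$ on all valid configurations with label 1 or 2. We show that $Q=0$. Let $v$ be the last coordinate of the query's profile. Write $Q=Q_0+vQ_1$, where $Q_0$ and $Q_1$ do not involve $v$.

First assign class $C$ to label 1 and class $C-1$ to label 2, and make the other query coordinates negative. The label is then 1 for $v<0$ and 2 for $v>0$. Letting $v\to0$ from both sides shows that $Q_0$ vanishes on a set with nonempty interior. Hence $Q_0=0$.

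Next assign class 1 to label 1, and make the first query coordinate positive. Since $C\ge3$, this coordinate is not $v$. The label is now 1 for both signs of $v$, so $vQ_1\le0$ for both signs. Thus $Q_1$ vanishes on a set with nonempty interior, and $Q=0$.

The open sets $\{Q:\varsigma(\omega)Q(\omega)>0\}$ therefore cover the compact sphere $\{|Q|=1\}$. Let $\Omega$ index a finite subcover. Then $\max_{\omega\in\Omega}\varsigma(\omega)Q(\omega)$ has a positive minimum $1/\kappa$ on the sphere, and homogeneity gives the claim. □

**Proof of Lemma 5.** Let $K_{ij}=b^{-(i-j)^2/2}$ for $0\le i,j\le r$. The off-diagonal row sums of $K$ are at most $2/(\sqrt b-1)$. Choose $b$ so that this is at most $\eta/3$. The Neumann series then gives $\|K^{-1}-I\|_\infty\le\eta/2$.

Let $v_j=1$ for even $j$ and $v_j=|\tau|$ for odd $j$. The vector $\lambda=K^{-1}v$ has entries at least $\eta/2$. Put mass $b^{-i^2/2}\lambda_i$ at $b^i$. The $j$th moment is

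$$\sum_ib^{ij-i^2/2}\lambda_i=b^{j^2/2}(K\lambda)_j=b^{j^2/2}v_j.$$

The case $j=0$ shows that the total mass is 1. For $\tau<0$, reflect this distribution. □

**Proof of Lemma 6.** Expand $\psi$ in Fourier characters on $\{\pm1\}^{dJ}$. Given $\omega$, any character that involves an unselected coordinate has mean zero.

The remaining characters $\chi_{V,\mathbf T}$ are indexed by tuples $\mathbf T=(T_1,\dots,T_J)$ of sets of groups. The character multiplies, for each point $p$, the selected coordinates of that point in the groups $T_p$. Write $|\mathbf T|=|T_1\cup\dots\cup T_J|$, and let $\hat\psi(V,\mathbf T)$ be the Fourier coefficient.

Among $N$ uniform signs with a given sum $t$, the product of $j$ distinct signs has a mean that is a polynomial of degree at most $j$ in $t$. This is the symmetrization of Minsky & Papert (1969). Given $\omega$, all blocks of all points are independent. By Lemma 5, $E[\chi_{V,\mathbf T}\mid\omega]$ therefore agrees with an element of $\mathcal Q$ whenever $|\mathbf T|\le r$.

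Let $\mathbf Q$ collect these terms. For every $\omega$, the remainder has norm at most $\sum_{|\mathbf T|>r}\|\hat\psi(V,\mathbf T)\|$.

Now draw $V$ uniformly. If $|\mathbf T|=j$, then $\chi_{V,\mathbf T}$ is uniform over $H^j$ characters, and different tuples give disjoint sets of characters. Parseval's identity yields

$$\sum_{|\mathbf T|=j}E_V\|\hat\psi(V,\mathbf T)\|^2\le\Gamma^2H^{-j}.$$

There are at most $((C-1)N2^J)^j=(H/N)^j$ tuples with $|\mathbf T|=j$. By the Cauchy–Schwarz inequality,

$$E_V\sum_{|\mathbf T|>r}\|\hat\psi(V,\mathbf T)\|\le\Gamma\sum_{j>r}N^{-j/2}\le\Gamma N^{-r/2}.$$

Some selector does at least as well as this mean. □

### A.4. Upper Bound With a Margin

We prove Theorem 2(b). Let $r=\lceil\log_2(2/\gamma)\rceil$, and fix an integer $h$ with $\delta:=9^{-h}\le1/(8C)$. Define

$$q(t)=\prod_{i=0}^r(t+2^{1-i})^{2h},\qquad\sigma(t)=\frac{q(t)}{q(t)+q(-t)}\in[0,1].$$

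Let $t\in[\gamma,2]$. Every $a=2^{1-i}$ satisfies $|t-a|\le t+a$. One of them lies in $[t/2,t]$, and it satisfies $|t-a|\le(t+a)/3$. Hence $\sigma(t)\ge1-\delta$ and $\sigma(-t)\le\delta$.

Embed a point as the vector $\varphi(x)$ with entries

$$\varphi_c(x)=\prod_{c'\ne c}\sigma(\langle W_c-W_{c'},x\rangle).$$

The entry of the true class is at least $1-C\delta$, and the others are at most $\delta$. So $\langle\varphi(x),\varphi(s)\rangle$ is at least $3/4$ for points of the same class, and at most $1/4$ otherwise.

To clear denominators, let $\Delta(x)$ be the product of $q(t)+q(-t)$ over the values $t=\langle W_c-W_{c'},x\rangle$ with $c<c'$. Each factor is at least $q(0)\ge2^{-hr(r+1)}$. Set

$$Z_y=\langle\varphi(x),\varphi(s_y)\rangle\,\Delta(x)\prod_{j=1}^C\Delta(s_j).$$

In a valid episode with margin $\gamma$, the correct label exceeds every other label by at least $e^{-O(r^2)}$.

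Each $Z_y$ is a polynomial in the scores of $x,s_1,\dots,s_C$. Its degree is $O(r)$, and its absolute coefficients sum to $e^{O(r)}$. A monomial of degree $j$ is the inner product of $\operatorname{vec}(W)^{\otimes j}$ with a tensor of norm at most 1 that depends only on the points. Therefore

$$Z_y=\langle\Phi(W),\Psi_y(S,x)\rangle,$$

where both vectors have dimension $(Cd)^{O(r)}$ and norm $e^{O(r)}$. Put $\Psi_y=0$ if some point lies outside the unit ball.

Cross-entropy with logits $\langle w,\Psi_y(S,x)\rangle$ is convex and $e^{O(r)}$ smooth. A multiple $w=e^{O(r^2)}\Phi(W)$ has loss at most $\epsilon$. □

### A.5. Proof of Corollary 1

Let $F_i\ge0$ be the convex objective of device $i$. Let $g^t$ be the mean of the gradient states $g_i^t$, and let $m^1=w^1$. PFLDyn broadcasts $w^t=m^t-g^t/\alpha$. For each device, let $y_i$ solve

$$\nabla F_i(y_i)-g_i^t+\alpha(y_i-w^t)=0.$$

A uniform set of $P$ devices is active. These devices set $g_i^{t+1}=\nabla F_i(y_i)$, and $m^{t+1}$ is the average of their $y_i$. Rearranging the local condition gives

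$$y_i-w^1+\nabla F_i(y_i)/\alpha=m^t-w^1+(g_i^t-g^t)/\alpha.$$

Convexity and $F_i\ge0$ imply $\langle\nabla F_i(y_i),y_i-w^1\rangle\ge-\ell_0$. Put $B^t=\frac1m\sum_i\|g_i^t\|^2$. Taking squared norms and averaging over $i$, we get

$$\frac1m\sum_i\Big(\|y_i-w^1\|^2+\frac{\|\nabla F_i(y_i)\|^2}{\alpha^2}\Big)\le\|m^t-w^1\|^2+\frac{B^t}{\alpha^2}+\frac{2\ell_0}{\alpha}.$$

Each device is active with probability $P/m$. By Jensen's inequality, the quantity

$$\|m^t-w^1\|^2+\frac{m}{P\alpha^2}B^t$$

therefore grows by at most $2\ell_0/\alpha$ per round in expectation. It starts at zero, so $E[L\|M^T-w^1\|^2]\le2T\ell_0$. Markov's inequality and Theorem 2(a) now give

$$E[F(M^T)]\ge1-\epsilon-2T\ell_0/\Lambda.\qquad\square$$

### A.6. Model Size With a Margin

The *sign-rank* of a sign matrix is the least rank of a real matrix with the same strict signs. The sign-rank of a class of Boolean functions is that of its function-by-input matrix. We use two published bounds.

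- Intersections of two majorities on $h$ bits have sign-rank $h^{\Omega(\log h)}$ (Bun et al., 2021).
- The matrix of $\bigwedge_{l\le h}\bigvee_{j\le h^2}(x_{lj}\wedge y_{lj})$, indexed by $x$ and $y$, has sign-rank $2^{\Omega(h)}$ (Razborov & Sherstov, 2010).

After appending a constant coordinate, both classes consist of functions

$$g(\xi)=\bigwedge_{l=1}^{C-1}\big[\langle v_l,\xi\rangle<0\big]$$

on a subset of $\{-1,0,1\}^{d_0}$. The weights $v_l$ are polynomially bounded integer vectors, and the inner products are nonzero. For the first class, we repeat a halfspace if $C>3$. For the second, $h=C-1$ and $d_0=h^3+1$.

Replace each $\langle v_l,\xi\rangle$ by $C\langle v_l,\xi\rangle+l$, and call this value $u_l$. The signs are unchanged, and the $u_l$ are now distinct nonzero integers. Let $v$ be the concatenation of the modified weight vectors. Let $\xi^{(l)}$ place $\xi$ in the $l$th block, so that $\langle v,\xi^{(l)}\rangle=u_l$.

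A feature vector consists of $C-1$ rows of the same length as $v$, and one scalar $p$. Thus $d=(C-1)^2d_0+1$, and larger $d$ is handled by padding with zeros. Class $c<C$ has score $\langle v,\text{row}_c\rangle$. Class $C$ has score $Up$, where $U=1+\max_{l,\xi}|u_l|$. For each $\xi$, define the following points.

- The query has row $c$ equal to $\xi^{(c)}$, and $p=0$.
- The point $s_1$ has zero rows, and $p=1$.
- For $0\le j\le C-2$, the point $s_{2+j}$ has row $c$ equal to $\xi^{(c+j)}$, with indices modulo $C-1$, and $p=-1$.

These points do not depend on $g$. Let $l^*$ be the index of the largest $u_l$. Then $s_1$ has class $C$, and $s_{2+j}$ has class $l^*-j$ modulo $C-1$. The query has class $C$ if $g(\xi)$ is true, and class $l^*$ otherwise. So the episode is valid, with label 1 if $g(\xi)$ is true and label 2 otherwise. All gaps are at least 1, so normalization gives the stated margins.

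Let $a_\xi$ be given by Lemma 1 for this support and query. Suppose that every $g$ had a model $w_g$ with loss below 1 on all its episodes. Then the matrix $(-a_\xi(w_g))$ would sign-represent the class with rank at most $n+1$. For $n$ as in Theorem 3, this contradicts the cited bounds.

Hence, for some $g$, the finitely many convex losses are never all below 1. By the theorem of the alternative for convex inequalities (Rockafellar, 1970, Theorem 21.1), some convex combination of them is at least 1 everywhere. Its weights define the required federation. □
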